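# Varying Sensing Matrices Turn Point Estimates into Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconstruction network trained with the squared error returns, at best, a posterior mean. To obtain uncertainties under varying sensing matrices, Variational Learning ISTA therefore adds a distribution over dictionaries. We ask how much the posterior mean already contains once the sensing matrix varies. For a large class of models, we prove that the optimal decoder on an arbitrarily small open set of matrices with at least two rows determines the joint law of signal and noise if and only if that law is not elliptical. The class includes noiseless signals generated by Gaussian random dictionaries, and all non-constant light-tailed signals observed through unknown light-tailed noise with a Gaussian component. Explicit formulas recover the measurement density and the posterior covariance from derivatives of the decoder. Unlike Tweedie's formula, they need no noise model and hold at zero noise. As consequences, the reconstruction loss alone calibrates a well-specified non-elliptical Gaussian mixture, and a fixed regularizer can be optimal across sensing matrices only in the elliptical case. Finally, we characterize all positive Schwartz priors that are not determined by their noiseless decoder. The obstruction is a shell of nested ellipsoids, and it can occur for non-elliptical priors.

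## 1 Introduction

Compressed sensing estimates a signal $s\in\mathbb R^n$ from measurements $y=\Phi s+\varepsilon\in\mathbb R^m$, where the noise $\varepsilon$ may be zero. The classical approach fixes a dictionary $\Psi$ and returns $\Psi\hat x$, where $\hat x$ solves the LASSO problem

$$\min_x\ \|y-\Phi\Psi x\|_2^2+\rho\|x\|_1. \tag{1}$$

In applications such as channel estimation, each sample comes with its own $\Phi$. A learned decoder then takes both $\Phi$ and $y$ as inputs and is trained on the objective

$$\mathbb E\,\|s-\hat s(\Phi,y)\|_2^2. \tag{2}$$

The minimizer of (2) is the posterior mean $c(\Phi,y)=\mathbb E[s\mid \Phi s+\varepsilon=y]$, which we call the *decoder* of the model.

Massoli et al. (2024) proposed two networks for this setting. A-DLISTA is deterministic and adapts its parameters to $\Phi$. VLISTA samples its dictionaries in order to quantify uncertainty and detect out-of-distribution data, tasks that the authors regard as out of reach for the non-Bayesian models. Yet both networks see the target only through a squared error. Up to a constant, such a loss depends on the posterior only through its mean. This raises a basic question: **can posterior means determine the posterior?**

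For finitely many noiseless sensing matrices they cannot (Remark 4.4). There is also an obstruction when all matrices are available. The priors $\mathcal N(0,I)$ and $\mathcal N(0,4I)$ have the same noiseless decoder $\Phi^+y$ and different uncertainties. More generally, the decoder of an elliptical law does not see its scale.

**Our Contribution.** We show that, in a large class of models, ellipticity is the only obstruction. The decoder prescribes a way to move the data: perturb $\Phi$, and change $y$ as if the current reconstruction were the true signal. This motion preserves the law of the measurements. Around a small loop of matrices it displaces $y$, and the displacement is governed by the posterior covariance. Our main step shows that if these displacements fail to reach all directions, then $y$ is confined to ellipsoids.

The results are the following.

- We give formulas for the score of the measurements and for the posterior covariance that use only the decoder (Proposition 4.1).
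- We prove that the decoder determines the whole model exactly when the model is not elliptical. The same condition decides whether a regularizer must depend on $\Phi$ (Theorem 4.2).
- We deduce that minimizing (2) over Gaussian mixtures yields calibrated posteriors, with a square-root rate in smooth parametric families (Corollary 4.3).
- Without analyticity, we give a necessary and sufficient geometric condition for identification, and construct non-elliptical exceptions (Theorem 4.5).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Works

For known Gaussian noise, Tweedie's formula expresses the score of the observations through the posterior mean (Robbins, 1956; Miyasawa, 1961; Efron, 2011). Manor and Michaeli (2024) obtain all posterior moments from derivatives of a Gaussian denoiser. Closest to our question, Daras et al. (2023) show that the conditional means $\mathbb E[s\mid\Phi(s+\sigma g),\Phi]$, with $g$ standard Gaussian and known noise levels $\sigma$, determine the prior whenever corrupted samples do. These results rely on known, nonzero Gaussian noise. At zero noise Tweedie's identity reduces to $\Phi c=y$, which holds for every prior.

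Another line of work identifies a signal model from the *law* of its measurements under several operators (Bélisle et al., 1997; Bora et al., 2018; Tachella et al., 2023). We are not given that law. Recovering it from the decoder is the main difficulty, and the remaining step is a standard Cramér–Wold argument.

Under Gaussian noise, the posterior mean solves a penalized least squares problem (Gribonval, 2011; Gribonval and Machart, 2013; Gribonval and Nikolova, 2021). The penalty there is allowed to depend on the operator. In contrast, the optimal Tikhonov penalty is independent of the operator (Alberti et al., 2021). Liu (2026) asks whether one penalty can serve two noise levels. We determine when one objective can serve an open set of operators.

Hardin (1982) and Eaton (1986) characterize spherical and elliptical laws by linearity of regression. Our question concerns arbitrary nonlinear regressions.

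We use several classical ideas. Identity (8) below is a standard property of Radon transforms (Helgason, 1999), and (9)–(11) have the form of the moment equations for free transport in kinetic theory. The passage from planar contact sets to ellipsoids recalls Blaschke's characterization of ellipsoids (see Petty, 1983), although our argument is direct.

## 3 Background

### 3.1 Linear inverse problems with varying sensing matrices

Throughout, $m\ge2$, the set $U\subset\mathbb R^{m\times n}$ is nonempty and open, and $\mathcal E=U\times\mathbb R^m$. The symbols $\partial_i$, $\nabla$ and $\operatorname{div}$ refer to the variable $y$, and $e_i$ are coordinate vectors.

A *model* is a law $P$ for $w=(s,\varepsilon)$, with finite moments, that does not depend on $\Phi$. Signal and noise may be dependent. For a polynomial $g$, let $M_g(\Phi,\cdot)$ be the density of the signed measure

$$A\mapsto\mathbb E\big[g(s)\mathbf 1\{\Phi s+\varepsilon\in A\}\big].$$

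The measurement density, the decoder and the posterior covariance are

$$p=M_1,\qquad c_j=M_{s_j}/p,\qquad C_{jk}=M_{s_js_k}/p-c_jc_k.$$

A law with mean $\bar w$ and covariance $S$, possibly singular, is *elliptical* if the law of $\langle\zeta,w-\bar w\rangle$ depends only on $\zeta^\top S\zeta$. Its regressions are affine (Cambanis et al., 1981). That is, when $BSB^\top$ is invertible,

$$\mathbb E[w\mid Bw=y]=\bar w+SB^\top(BSB^\top)^{-1}(y-B\bar w). \tag{3}$$

A noiseless model is elliptical exactly when its prior is. If $s$ and $\varepsilon$ are independent and neither is constant, the model is elliptical exactly when both are Gaussian.

### 3.2 Regular and entire models

We call $P$ **regular** on $U$ if every $M_g$ exists, is smooth on $\mathcal E$ and tends to zero as $\|y\|\to\infty$, and if $p>0$ and $C\neq0$ everywhere on $\mathcal E$.

We call a regular model **entire** if $\mathbb Ee^{\delta\|w\|}<\infty$ for some $\delta>0$ and every $M_g(\Phi,\cdot)$ extends to an entire function on $\mathbb C^m$.

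The following models are entire. In the last three, $\varepsilon=0$, $m<n$, and $U$ consists of full-rank matrices.

1. **Arbitrary signal, unknown noise.** Here $\varepsilon=\varepsilon_0+g$, where $(s,\varepsilon_0)$ has an exponential moment, $s$ is not constant, and $g$ is an independent nondegenerate Gaussian vector.
2. **Smoothed signal.** Here $s=s_0+\sigma g$, where $s_0$ has an exponential moment, $g$ is an independent standard Gaussian vector, and $\sigma>0$ is arbitrarily small.
3. **Random dictionary.** Here $s=\Psi x$, where the entries of $\Psi$ are independent Gaussians with positive variances, as in VLISTA. The code $x$ is independent of $\Psi$, with compact support not containing $0$.
4. **Exactly sparse signal.** Here $s=\Psi x$ with $\Psi$ fixed, and $x$ is nondegenerate Gaussian on a random support $T$. Every $\Phi\Psi_T$ has rank $m$ on $U$, and some $\Psi_T$ has rank greater than $m$.

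To verify this, condition on $(s,\varepsilon_0)$, $s_0$, $x$ or $T$, respectively. Then $M_g$ is an average of polynomials times Gaussian densities. Locally in $\Phi$, their covariances stay in a compact set of positive definite matrices. Dominated convergence gives smoothness, decay and the entire extension. In the first example $C\neq0$ because the posterior and the prior have the same null sets. In the others, $C$ dominates an average of Gaussian conditional covariances, and that average is nonzero.

## 4 Method

### 4.1 Reading uncertainty from the decoder

The decoder defines vector fields on $\mathcal E$:

$$X_{ij}=\frac{\partial}{\partial\Phi_{ij}}+c_j(\Phi,y)\,\partial_i. \tag{4}$$

By a *bracket* we mean a commutator $[X_{ij},X_{kl}]$ or $[X_{ab},[X_{ij},X_{kl}]]$. The $\Phi$-components of (4) are constant, so a bracket has only $y$-components. We regard it as a map $V:\mathcal E\to\mathbb R^m$. It is an explicit expression in $c$ and its derivatives of order at most two.

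**Proposition 4.1.** *For every regular model and every bracket $V$,*

$$\langle V,\nabla\log p\rangle=-\operatorname{div}V. \tag{5}$$

*Moreover,*

$$C_{jk}(\Phi,y)=\int_0^\infty\frac{p(\Phi,y+te_1)}{p(\Phi,y)}\,(X_{1j}c_k)(\Phi,y+te_1)\,dt. \tag{6}$$

Equation (5) is a linear system for the score. Where the brackets span $\mathbb R^m$, it has a unique solution.

A closed form is available in the following case. Let $J_i=(X_{ij}c_k)_{j,k}$, and let $\mathsf G_{il}=\langle J_i,J_l\rangle$ be the Gram matrix for the Frobenius product. Wherever $\mathsf G$ has rank at least two,

$$\nabla\log p=\big((\operatorname{tr}\mathsf G)I-\mathsf G\big)^{-1}b,\qquad b_l=\sum_i\langle J_i,\ \partial_iJ_l-\partial_lJ_i\rangle. \tag{7}$$

### 4.2 Identification

Our main result says exactly when the system (5) has enough equations.

**Theorem 4.2.** *Let $m\geq 2$ and let $P$ be entire on a nonempty open set $U$. The following are equivalent.*

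*(a) $P$ is not elliptical.*

*(b) The brackets span $\mathbb R^m$ on a dense open subset of $\mathcal E$.*

*(c) No other model that is regular on $U$ has the same decoder on $\mathcal E$.*

*(d) There is no lower semicontinuous $F:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ such that, for all $(\Phi,y)\in\mathcal E$, the vector $c(\Phi,y)$ is the unique minimizer of $s\mapsto F(s,y-\Phi s)$.*

For a non-elliptical model, (5) thus gives the score on a dense set, and hence everywhere by continuity. Integration and normalization give $p$, the likelihood needed for out-of-distribution tests. Formula (6) then gives the posterior covariance. The set $U$ can be an arbitrarily small ball, and the competitor in (c) may have a different noise law.

Statement (d) allows any data term and any regularizer, convex or not, including hard constraints. It covers (1) through

$$F(s,r)=\|r\|^2+\rho\min\{\|x\|_1:\Psi x=s\}.$$

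Outside the elliptical case, an optimal variational decoder must therefore adapt its objective to the sensing matrix. This supports the principle behind the augmentation network of A-DLISTA.

### 4.3 Training objective

Let $m<n$ and $\varepsilon=0$. Fix a compact set of pairs consisting of a mean and a positive definite covariance. Let $\mathcal Q$ be the set of all mixtures of the corresponding Gaussians. Each random dictionary model of Section 3.2 lies in such a class.

Draw $s\sim P$. Independently, draw a full-rank $\Phi$ from a law whose support has nonempty interior. A candidate prior $Q$ with decoder $c_Q$ has excess reconstruction loss

$$\Delta(Q)=\mathbb E\|s-c_Q(\Phi,\Phi s)\|^2-\mathbb E\|s-c_P(\Phi,\Phi s)\|^2.$$

**Corollary 4.3.** *Let $P\in\mathcal Q$ be non-elliptical.*

1. *If $Q_k\in\mathcal Q$ and $\Delta(Q_k)\to0$, then $\mathrm{TV}(Q_k,P)\to0$.*
2. *Let $Q_\vartheta\in\mathcal Q$ be finite mixtures whose weights, means and covariances are smooth in $\vartheta\in\mathbb R^d$ near $0$, with $Q_0=P$. Suppose that the $d$ partial derivatives of the density at $\vartheta=0$ are linearly independent functions. Then $\mathrm{TV}(Q_\vartheta,P)=O\big(\sqrt{\Delta(Q_\vartheta)}\big)$ as $\vartheta\to0$.*

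For any sensing matrix, whether or not it occurs in training, the triangle inequality gives

$$\mathbb E_{y\sim P}\,\mathrm{TV}\big(P(\cdot\mid y),Q(\cdot\mid y)\big)\le2\,\mathrm{TV}(P,Q).$$

So the posteriors converge as well, although the loss never rewards calibration.

**Remark 4.4 (Finitely many matrices do not suffice).** Let $f$ be a positive Schwartz prior density, and let $\Phi_1,\dots,\Phi_N$ have rank $m<n$ and distinct kernels. Choose $0\neq v_1\in\ker\Phi_1$ and $v_k\in\ker\Phi_k\setminus\ker\Phi_1$ for $k\ge2$. Let $\psi\geq 0$ be a nonzero smooth function with compact support.

For small $\delta$, the function $f+\delta\,\partial_{v_1}^2\cdots\partial_{v_N}^2\psi$ is a positive density. Integration by parts along $v_k$ shows that it has the same $p$ and $c$ as $f$ at every $\Phi_k$. At $\Phi_1$, however, $M_{\langle v_1,s\rangle^2}$ changes by a nonzero multiple of $\prod_{k\ge2}\partial^2_{\Phi_1v_k}$ applied to the projection of $\psi$. This function is not zero, as its Fourier transform shows. Hence the posterior covariances differ.

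### 4.4 Smooth priors and ellipsoidal shells

We now drop analyticity. Let $2\le m<n$ and $\varepsilon=0$, and let $U$ be the set of all full-rank matrices, which is connected. Let $\mathcal S_+$ be the set of strictly positive Schwartz probability densities on $\mathbb R^n$. These priors are regular, and $c(\Phi,y)$ is the centroid of the density on the plane $\{s:\Phi s=y\}$.

Consider an ellipsoid $K=\{\mu+\Sigma^{1/2}u:\|u\|\le1\}$ with $\Sigma\succ0$. The plane is tangent to $K$ exactly when $y\in\partial(\Phi K)$. The point of contact is

$$c^K(\Phi,y)=\mu+\Sigma\Phi^\top(\Phi\Sigma\Phi^\top)^{-1}(y-\Phi\mu).$$

We call $K$ *balanced* if every tangent plane of codimension $m$ has its centroid at the point of contact. A *shell* is a smooth family of ellipsoids $(K_t)_{t\in I}$, indexed by an open interval, whose support functions $\sigma_t$ satisfy $\partial_t\sigma_t(\xi)>0$ for all $\xi\ne0$. The centers and shapes may vary with $t$.

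**Theorem 4.5.**

1. *A prior in $\mathcal S_+$ shares its decoder with another prior in $\mathcal S_+$ if and only if it has a shell of balanced ellipsoids.*
2. *For all $2\le m<n$, some non-elliptical prior in $\mathcal S_+$ has such a shell. It can be chosen so that $c(\Phi,y)$ is the unique minimizer of one fixed continuous regularizer over $\{s:\Phi s=y\}$.*

The second part shows that "entire" cannot be replaced by "regular" in Theorem 4.2.

## 5 Conclusion

When the sensing matrix ranges over an open set, the optimal point estimator of a non-elliptical entire model determines the prior, the noise and every posterior. For smooth noiseless priors, identification fails exactly in the presence of a balanced ellipsoidal shell.

These results concern the optimal decoder and well-specified Bayesian families. They do not show that the sampling variance of a trained VLISTA network is calibrated. The constant in Corollary 4.3 depends on the model, and applying (5)–(7) to a network requires control of its derivatives. We leave open structured families of matrices with empty interior, and the case $m=1$, where all brackets vanish.

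## Appendix A: Theoretical Analysis

### A.1 Moment identities and proof of Proposition 4.1

Differentiating $\mathbb E[g(s)\varphi(\Phi s+\varepsilon)]$ for a test function $\varphi$ gives

$$\partial_{\Phi_{ij}}M_g=-\partial_iM_{s_jg}. \tag{8}$$

Put $\Pi=pC$. Since $0\preceq\Pi\preceq(M_{s_js_k})_{j,k}$, we have $\Pi\to0$ as $\|y\|\to\infty$. Taking $g=1$ and $g=s_k$ in (8) yields

$$X_{ij}p=-p\,\partial_ic_j, \tag{9}$$

$$p\,X_{ij}c_k=-\partial_i\Pi_{jk}. \tag{10}$$

By (9), each $X_{ij}$ has zero divergence with respect to the measure $p\,d\Phi\,dy$. Commutators inherit this property. Thus $\operatorname{div}(pV)=0$ for every bracket, which is (5). Integrating (10) along a ray gives (6).

Identity (10) also gives $\partial_l(pJ_i)=\partial_i(pJ_l)$. With $u=\nabla\log p$, this reads

$$u_lJ_i-u_iJ_l=\partial_iJ_l-\partial_lJ_i.$$

Pair with $J_i$ and sum over $i$. The matrix $(\operatorname{tr}\mathsf G)I-\mathsf G$ is positive definite when $\operatorname{rank}\mathsf G\ge2$, so (7) follows. ∎

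We need one more identity. Fix $a\in\mathbb R^n$ and write

$$Z=\langle a,s\rangle,\quad z=\langle a,c\rangle,\quad \pi=a^\top\Pi a,\quad D_i=\sum_ja_j\partial_{\Phi_{ij}},\quad X_i=D_i+z\partial_i.$$

For a constant $r$, let $N_k(r)=M_{(Z-r)^k}$. By (8), $(D_i+r\partial_i)N_2(r)=-\partial_iN_3(r)$. Also $\partial_rN_k=-kN_{k-1}$, $N_1(z)=0$ and $N_2(z)=\pi$. Put $\kappa=N_3(z)$. The chain rule at $r=z$ gives

$$X_i\pi=-\partial_i\kappa-3\pi\,\partial_iz. \tag{11}$$

Finally, (10) gives

$$X_iz=-\frac{\partial_i\pi}{p},\qquad [X_i,X_l]=\frac1p\big(\partial_l\pi\,\partial_i-\partial_i\pi\,\partial_l\big). \tag{12}$$

The fields $[X_i,X_l]$ annihilate $\pi$. Where $\nabla\pi\neq0$, they span the hyperplane $(\nabla\pi)^\perp$. Both they and the fields $[X_k,[X_i,X_l]]$ are linear combinations of brackets.

### A.2 The ellipsoid lemma

Let $h$ be smooth on $\mathcal E$. Let $\Gamma$ be a compact connected component of a level set of $h(\Phi_0,\cdot)$ on which $\nabla h\ne0$. By the implicit function theorem, a neighborhood of $\{\Phi_0\}\times\Gamma$ is filled by a smooth family of compact connected hypersurfaces

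$$\Gamma_{\Phi,t}\subset\{y:h(\Phi,y)=t\},\qquad(\Phi,t)\in U_0\times I.$$

We call this neighborhood a *tube* and the hypersurfaces its *leaves*. We take $U_0$ to be a product of balls, one for each row.

**Lemma A.1.** *Let $P$ be regular. Suppose that, on a tube, $\nabla\pi\ne0$ and the functions $\pi,X_1\pi,\dots,X_m\pi$ are constant on each leaf. Then each leaf is the boundary of an ellipsoid, and $z$ is affine on it. Moreover, each leaf is the zero set of a quadratic polynomial $R$, depending smoothly on the leaf, such that*

$$\nabla\pi=-p\,\nabla R\quad\text{on the leaf.} \tag{13}$$

*Proof.* Since $\nabla\pi\neq0$, we may label the leaves by $(\Phi,\pi)$. Write $X_i\pi=\tau_i(\Phi,\pi)$, and let a prime denote the derivative in the second argument.

*The function $z$ is affine on leaves.* Apply $\partial_l$ to (11) and antisymmetrize in $i$ and $l$. The term $\kappa$ drops out, leaving

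$$(\tau_i'+3\partial_iz)\,\partial_l\pi=(\tau_l'+3\partial_lz)\,\partial_i\pi.$$

So $\tau'+3\nabla z$ is normal to each leaf. The leaves are connected, hence

$$z=\langle\alpha(\Phi,\pi),y\rangle+\beta(\Phi,\pi) \tag{14}$$

throughout the tube, with $\alpha=-\tau'/3$ and $\beta$ smooth.

*Each leaf has an affine normal field.* Apply $X_i$ to (14):

$$X_iz=\langle D_i\alpha+\tau_i\alpha',\,y\rangle+D_i\beta+\tau_i\beta'+\alpha_iz,$$

where $D_i$ acts on the first argument of $\alpha$ and $\beta$. The right side is affine in $y$ on each leaf. Fix a leaf $\Gamma$. By (12), there are a constant matrix $A$ and a constant vector $b$ with $-\nabla\pi/p=Ay+b$ on $\Gamma$.

*The leaf is an ellipsoid.* By the Jordan–Brouwer theorem, $\Gamma$ bounds a bounded domain $\mathcal D$. Let $N$ be its outer unit normal. Since $Ay+b$ is parallel to $N$, the divergence theorem gives

$$0=\int_\Gamma\big((Ay+b)_iN_l-(Ay+b)_lN_i\big)\,dS=\operatorname{vol}(\mathcal D)\,(A_{il}-A_{li}).$$

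Thus $Ay+b=\nabla R$ for a polynomial $R$ of degree at most two. This polynomial is constant on $\Gamma$, and we normalize it to vanish there. This proves (13).

The polynomial $R$ has a nonzero extremum at some $y_0\in\mathcal D$, so $R(y_0+v)=R(y_0)+\frac12v^\top Av$. Every ray from $y_0$ meets $\Gamma$, where $R=0$. Therefore $A$ is definite, each ray contains exactly one zero of $R$, and $\Gamma=\{R=0\}$. ∎

### A.3 Proof of Theorem 4.2

#### A.3.1 Proof - step 1: failure of (b) makes the measurements elliptical

The set $\mathcal G$ on which the brackets span $\mathbb R^m$ is open. Suppose that it is not dense. Then it misses a nonempty open product $U_1\times W$. Since $C\neq0$, we can choose $a$ and shrink the product so that $\pi>0$ on it.

At a point of $U_1\times W$ with $\nabla\pi\ne0$, the span of the brackets is a proper subspace containing $(\nabla\pi)^\perp$. It therefore equals $(\nabla\pi)^\perp$, and $[X_k,[X_i,X_l]]\pi=0$. This equality is trivial where $\nabla\pi=0$. Since $[X_i,X_l]\pi$ vanishes identically, we obtain $[X_i,X_l]X_k\pi=0$, that is,

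$$\partial_l\pi\;\partial_i(X_k\pi)=\partial_i\pi\;\partial_l(X_k\pi). \tag{15}$$

By (11), both sides are real analytic in $y$. So (15) holds on $U_1\times\mathbb R^m$.

Fix $\Phi\in U_1$. The function $\pi(\Phi,\cdot)$ is nonnegative, is not identically zero, and vanishes at infinity. By Sard's theorem it attains a positive regular value, whose level set is compact. Take a tube for $h=\pi$ around one component. By (15), Lemma A.1 applies. At our fixed $\Phi$, write the leaves as $\Gamma_t=\{R_t=0\}$, where $t$ is the value of $\pi$.

Differentiating $R_{\pi(y)}(y)=0$ gives $\nabla R_t+(\partial_tR_t)\nabla\pi=0$. With (13), this becomes

$$p\cdot\partial_tR_t=1\quad\text{on }\Gamma_t. \tag{16}$$

Restrict (16) to a central ellipse $y(\theta)=y_0+u\cos\theta+v\sin\theta$ in $\Gamma_t$. Since $p$ is entire, the identity holds for all complex $\theta$. Hence $(\partial_tR_t)(y(\theta))$ is a Laurent polynomial in $e^{\mathrm i\theta}$ with no zeros in $\mathbb C\setminus\{0\}$. It must be a monomial. It is real for real $\theta$, so it is constant. Any two points of $\Gamma_t$ lie on a central ellipse. Thus both $p$ and $\partial_tR_t$ are constant on $\Gamma_t$.

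A polynomial of degree at most two that vanishes on $\Gamma_t$ is a multiple of $R_t$. Consequently $\partial_t\nabla R_t=k(t)\nabla R_t$ for a continuous scalar function $k$. All the maps $\nabla R_t$ are therefore proportional, and the leaves are concentric and homothetic.

Let $T$ be an affine symmetry of these ellipsoids. Then $p\circ T=p$ on the open set filled by the leaves, and hence everywhere by analyticity. So $\Phi s+\varepsilon$ is elliptical for every $\Phi\in U_1$.

#### A.3.2 Proof - step 2: (a) implies (b)

We continue to assume that (b) fails, and shrink $U_1$ to a product of balls, one per row. Let $L(\zeta)$ be the law of $\langle\zeta,w-\bar w\rangle/\sqrt{\zeta^\top S\zeta}$. By step 1, for each $\Phi\in U_1$ this law is the same for all nonzero $\zeta$ in the row space of $[\Phi\ \ I]$.

Changing one row of $\Phi$ leaves another row unchanged, because $m\ge2$. So a single symmetric law $L_0$ serves all $\Phi\in U_1$. The set $\{(\Phi^\top\lambda,\lambda):\Phi\in U_1,\ \lambda\ne0\}$ is open, and on it

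$$\mathbb E\langle\zeta,w-\bar w\rangle^k=\ell_k\,(\zeta^\top S\zeta)^{k/2},$$

where $\ell_k$ is the $k$-th moment of $L_0$. The odd moments vanish, so these are polynomial identities and hold for all $\zeta$. By the exponential moment, they determine the law of $\langle\zeta,w-\bar w\rangle$. Thus $P$ is elliptical.

#### A.3.3 Proof - step 3: (b) implies (c)

Let $Q$ be regular, with measurement density $q$ and the same decoder. Applying (9) to both models shows that $h=q/p$ satisfies $X_{ij}h=0$. Every bracket then annihilates $h$. By (b) and continuity, $\nabla h=0$. Both densities integrate to one, so $q=p$.

The moments of $\langle\zeta,w\rangle$ under $P$ and $Q$ now agree for an open set of $\zeta$, and hence for all $\zeta$. Since $P$ has an exponential moment, $Q=P$.

#### A.3.4 Proof - step 4: (b) implies (d)

Suppose that such an $F$ exists. The optimal value $h(\Phi,y)=F(c,y-\Phi c)$ is lower semicontinuous. An Euler step along $X_{ij}$, of either sign, is

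$$(\Phi,y)\mapsto\big(\Phi+\delta e_ie_j^\top,\ y+\delta c_j(\Phi,y)e_i\big). \tag{17}$$

It leaves the residual of the old minimizer unchanged, so it cannot increase $h$. Euler polygons converge to integral curves. By lower semicontinuity, $h$ cannot increase along an integral curve in either direction, so it is constant on it.

We use the Chow–Rashevskii theorem (Agrachev and Sachkov, 2004, Chapter 5). If smooth vector fields and their iterated commutators span every tangent space of a connected manifold, then any two points are joined by finitely many integral curves of those fields, traversed in either direction. This applies to each component of $\mathcal G$, so $h$ is locally constant on $\mathcal G$.

After a small step (17) in $\mathcal G$, the old minimizer is therefore still optimal. By uniqueness, $c$ is unchanged. Thus $X_{ij}c=0$ on $\mathcal G$, and everywhere by continuity. By (10), $\Pi$ is constant in $y$. It vanishes at infinity, so $C=0$, a contradiction.

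#### A.3.5 Proof - step 5: elliptical models violate (c) and (d)

Let $P$ be elliptical and put $B=[\Phi\ \ I]$. The matrix $BSB^\top$ is invertible because $y$ has a density. The law of $\bar w+2(w-\bar w)$ is regular and differs from $P$. By (3) it has the same decoder, so (c) fails.

Let $F(w)=(w-\bar w)^\top S^+(w-\bar w)$ on $\bar w+\operatorname{range}S$, and let $F=+\infty$ elsewhere. Its unique minimizer subject to $Bw=y$ is (3), so (d) fails. ∎

### A.4 Proof of Corollary 4.3

Let $U$ be a nonempty open set of full-rank matrices inside the support of the law of $\Phi$. As in Section 3.2, every member of $\mathcal Q$ is entire on $U$. By orthogonality, $\Delta(Q)=\mathbb E\|c_Q-c_P\|^2$.

For part 1, every subsequence has a further subsequence whose mixing measures converge weakly. Let $Q\in\mathcal Q$ be the resulting mixture. Along this subsequence, the prior densities and the decoders converge pointwise. Fatou's lemma gives $\Delta(Q)=0$, so $c_Q=c_P$ on $\mathcal E$ by continuity. Theorem 4.2 gives $Q=P$, and Scheffé's lemma gives convergence in total variation.

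For part 2, we have $\mathrm{TV}(Q_\vartheta,P)=O(\|\vartheta\|)$. It suffices to exclude a sequence $\vartheta_k\to0$ with $\Delta(Q_{\vartheta_k})/\|\vartheta_k\|^2\to0$. We may assume that $\vartheta_k/\|\vartheta_k\|\to v$. Let a dot denote the derivative at $0$ in direction $v$.

Fatou's lemma and continuity give $\dot c=0$ on $\mathcal E$. Differentiating $X_{ij}\log p=-\partial_ic_j$ then gives $X_{ij}(\dot p/p)=0$. By Theorem 4.2(b), $\dot p/p$ is constant in $y$. It is zero because $\int\dot p\,dy=0$.

Let $\dot f$ be the derivative of the prior density. Its Fourier transform is entire and vanishes on the open set $\{\Phi^\top\lambda:\Phi\in U,\lambda\ne0\}$. So $\dot f=0$, contradicting linear independence. ∎

### A.5 Proof of Theorem 4.5

Here $\Phi c(\Phi,y)=y$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$. The *uniform law* on the boundary of an ellipsoid in $\mathbb R^m$ is the corresponding affine image of $\omega$. In particular, let $\nu_{\Phi K}$ be the law of $\Phi\mu+(\Phi\Sigma\Phi^\top)^{1/2}\omega$. Its covariance is $\Phi\Sigma\Phi^\top/m$.

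In steps 1–3, suppose that two distinct priors in $\mathcal S_+$ have the same decoder. Let $p$ and $q$ be their measurement densities, and put $h=q/p$.

#### A.5.1 Proof - step 1: moments of the leaves

The function $h$ satisfies $X_{ij}h=0$, and it is not constant by the Cramér–Wold theorem. By Sard's theorem, almost every value is regular. Since $\partial_{\Phi_{ij}}h=-c_j\partial_ih$, we have $\nabla h\ne0$ on every regular level.

By (12), $\nabla\pi$ is parallel to $\nabla h$ for every $a$. Thus $\Pi$ is constant on each component of a regular level set of $h(\Phi,\cdot)$. These components are compact, because $\operatorname{tr}\Pi$ is positive and vanishes at infinity. So each lies in a tube. On the tube we can write $\Pi=H(\Phi,h)$. Since $X_ih=0$, each $X_i\pi$ is also constant on leaves.

Let $\nu=\nu_{\Phi,t}$ be the probability measure on $\Gamma_{\Phi,t}$ proportional to $p\,dS/\|\nabla h\|$.

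**Lemma A.2.** *On the tube there are a vector $\mu_t$ and a symmetric matrix $\Sigma_t$, smooth in $t$ and independent of $\Phi$, such that*

$$\int c\,d\nu=\mu_t,\qquad m\int(c-\mu_t)(y-\Phi\mu_t)^\top d\nu=\Sigma_t\Phi^\top. \tag{18}$$

*Proof.* For $\chi\in C_c^\infty(I)$, let $u=\chi(h)p$ on the tube and $u=0$ outside it. Then $\partial_{\Phi_{ij}}u+\partial_i(c_ju)=0$ on $U_0\times\mathbb R^m$. Integrate against a smooth $\varphi(y)$ and apply the coarea formula. Since $\chi$ is arbitrary, the unnormalized leaf measures satisfy

$$\nabla_{\phi_i}\int\varphi\,d\nu=\int c\,\partial_i\varphi\,d\nu, \tag{19}$$

where $\phi_i$ is the $i$-th row of $\Phi$. Taking $\varphi=1$ shows that their mass does not depend on $\Phi$. So (19) also holds after normalization.

Take $\varphi=y_l$. Then $\int y_l\,d\nu$ depends only on $\phi_l$, and so does its gradient $\int c\,d\nu$. This holds for two different indices $l$, so $\int c\,d\nu=\mu_t$ is independent of $\Phi$.

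Take $\varphi=y_l^2/2$. Then $u_l=\int y_lc\,d\nu$ is the gradient of a function of $\phi_l$ alone. Its Jacobian $T_l(\phi_l)$ is symmetric. For $k\ne l$ we have $\int y_ky_l\,d\nu=\langle\phi_k,u_l\rangle$. Differentiating in $\phi_l$ and using (19) gives $u_k=T_l(\phi_l)\phi_k$.

Hence $T_k(\phi_k)=T_l(\phi_l)$. All these Jacobians are therefore one constant matrix $T$, and $\int cy^\top d\nu=T\Phi^\top$. Set $\Sigma_t=m(T-\mu_t\mu_t^\top)$. ∎

#### A.5.2 Proof - step 2: regular levels give balanced ellipsoids

Let $O$ be a connected component of a regular level of $h$ in $\mathcal E$. The fields $X_{ij}$ are tangent to $O$. Equation (18) on an open set of matrices determines $(\mu,\Sigma)$ uniquely. This pair is thus locally constant on $O$, and hence constant. Since no leaf lies in a hyperplane,

$$\Phi\Sigma\Phi^\top=m\operatorname{Cov}_\nu(y)\succ0\quad\text{on }O.$$

Call a point of $O$ *active* if some $X_{ij}c$ is nonzero there. By (10), this means $H'\ne0$, where the prime is the derivative in $h$. The active set is therefore open in $O$ and is a union of leaves.

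*Some point is active.* Otherwise $c$ is constant along all integral curves of the $X_{ij}$ in $O$. Take $s_0\in c(O)$, and consider the matrices $\Phi$ with $(\Phi,\Phi s_0)\in O$ and $c(\Phi,\Phi s_0)=s_0$. This set is nonempty and closed in $U$. It is also open, because short flows of the $X_{ij}$ reach every nearby matrix. So it equals $U$, and every plane through $s_0$ has centroid $s_0$.

Two points of one leaf give two distinct vectors $s_0,s_1$ with this property. Since $m<n$, some plane contains both, which is a contradiction.

*Active leaves are explicit.* On an active leaf, Lemma A.1 applies, after shrinking the tube, to every $a$ with $a^\top H'a\ne0$. Such vectors span $\mathbb R^n$. So the leaf is the boundary of an ellipsoid, and $c$ is affine on it.

By (13), $\nu$ is proportional to $dS/\|\nabla R\|$. By the coarea formula this is the uniform law. The moments (18) now identify the leaf and the affine map:

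$$\Gamma=\{\Phi\mu+(\Phi\Sigma\Phi^\top)^{1/2}u:\|u\|=1\},\qquad c=\mu+\Sigma\Phi^\top\lambda, \tag{20}$$

where $\lambda=(\Phi\Sigma\Phi^\top)^{-1}(y-\Phi\mu)$.

*Every point is active.* The identity $\Phi c=y$ gives $\Phi X_{ij}c=0$. Differentiate (20) along $X_{ij}$ and use this relation to eliminate $X_{ij}\lambda$. On the active set we get

$$X_{ij}c_k=\lambda_i\Sigma^\perp_{jk},\qquad \Sigma^\perp=\Sigma-\Sigma\Phi^\top(\Phi\Sigma\Phi^\top)^{-1}\Phi\Sigma.$$

The Schur complement $\Sigma^\perp$ has rank $\operatorname{rank}\Sigma-m$ throughout $O$. This rank is positive because an active point exists. Also $\lambda^\top\Phi\Sigma\Phi^\top\lambda=1$ on the active set. Both identities pass to limits in $O$, so the active set is closed. It therefore equals $O$.

The projection of $O$ to $U$ is open, by the existence of tubes. It is closed, by (20) and the closedness of $O$ in $\mathcal E$. So it equals $U$. Hence $\Sigma\succ0$, and (20) says that $(\mu,\Sigma)$ defines a balanced ellipsoid whose tangent planes form $O$.

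#### A.5.3 Proof - step 3: the ellipsoids form a shell

Take a tube at a regular value $t_0$. For $t$ near $t_0$, the pair $(\mu_t,\Sigma_t)$ defines an ellipsoid $K_t$. For almost every such $t$, step 2 shows that $K_t$ is balanced and that

$$h\big(\Phi,\ \Phi\mu_t+(\Phi\Sigma_t\Phi^\top)^{1/2}u\big)=t\qquad(\Phi\in U,\ \|u\|=1).$$

By continuity, both statements hold for all $t$ near $t_0$.

Differentiating in $t$ shows that $\partial(\Phi K_t)$ moves with nonzero normal speed. At the point with outer unit normal $v$, this speed is $\partial_t\sigma_t(\Phi^\top v)$. Every $\xi\neq0$ has the form $\Phi^\top v$. So $\partial_t\sigma_t(\xi)$ never vanishes, and it has constant sign. Reversing $t$ if necessary gives a shell. This proves the forward implication of part 1.

#### A.5.4 Proof - step 4: reweighting a shell

**Lemma A.3.** *Let $(K_t)_{t\in I}$ be any shell and let $v\in C_c^\infty(I)$ be real. There is a real $r\in C_c^\infty(\mathbb R^n)$ such that, for every $\Phi\in U$, the images of $r(s)\,ds$ and $s\,r(s)\,ds$ under $\Phi$ are*

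$$\int v(t)\,\nu_{\Phi K_t}\,dt\qquad\text{and}\qquad\int v(t)\,c^{K_t}(\Phi,\cdot)\,\nu_{\Phi K_t}\,dt. \tag{21}$$

*Proof.* Define an entire function $\Omega$ by $\Omega(x^2)=\mathbb E\cos(x\omega_1)$. It satisfies $|\Omega(\zeta)|\le e^{\sqrt{|\zeta|}}$. Put

$$\hat r(\xi)=\int v(t)\,e^{\mathrm i\langle\xi,\mu_t\rangle}\,\Omega(\xi^\top\Sigma_t\xi)\,dt.$$

This is an entire function of exponential type, and $\lambda\mapsto\hat r(\Phi^\top\lambda)$ is the Fourier transform of the first measure in (21).

The boundaries $\partial(\Phi K_t)$ have positive normal speed. That measure therefore has a compactly supported density that is jointly smooth in $(\Phi,y)$. Letting $\Phi$ range over the compact set of matrices with orthonormal rows, we see that $\hat r$ decays faster than every power on $\mathbb R^n$.

By the Paley–Wiener theorem (Stein and Weiss, 1971, Chapter III), an entire function of exponential type that is square integrable on $\mathbb R^n$ is the Fourier transform of a function supported in a ball. The radius is bounded in terms of the type. Let $r$ be this function. Rapid decay makes $r$ smooth, and $\hat r(-\xi)=\overline{\hat r(\xi)}$ makes it real.

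For the second measure, differentiate the characteristic function of $y\sim\nu_{\Phi K}$ in $\lambda$ and substitute the result into the formula for $c^K$. With $\xi=\Phi^\top\lambda$, this gives

$$\mathrm i\,\mathbb E\big[c^Ke^{\mathrm i\langle\lambda,y\rangle}\big]=e^{\mathrm i\langle\xi,\mu\rangle}\big(\mathrm i\mu\,\Omega(\xi^\top\Sigma\xi)+2\Omega'(\xi^\top\Sigma\xi)\,\Sigma\xi\big).$$

Integrating against $v(t)$ gives $\nabla_\xi\hat r(\xi)$, as required. ∎

Now suppose that $f\in\mathcal S_+$ has a balanced shell. Choose $v\not\equiv0$ with $\int v=0$. Then $r\not\equiv0$ and $\int r=0$, so $f+\delta r\in\mathcal S_+$ for small $\delta$. Since $c^{K_t}=c$ on $\partial(\Phi K_t)$, the second measure in (21) is $c$ times the first. Thus $f+\delta r$ has decoder $c$. This completes part 1.

#### A.5.5 Proof - step 5: a non-elliptical exception

Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. Let $\varrho$ be the density of the length of a standard Gaussian vector in $\mathbb R^m$. The two images in (21) for $\gamma$ are obtained by taking $v=\varrho$ and letting $K_t$ be the centered ball of radius $t$.

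Choose a nonzero $\psi\in C_c^\infty((1,2))$. Let $K_t^\delta$ be the ball of radius $t$ centered at $\delta\psi(t)e_1$. For small $\delta$, these balls form a shell on $(0,\infty)$. Choose $\chi\in C_c^\infty((0,\infty))$ equal to one on $[1,2]$. Let $r_\delta$ be given by Lemma A.3 for this shell and $v=\chi\varrho$, and set

$$f=\gamma+r_\delta-r_0.$$

The bounds on type and decay in Lemma A.3 are uniform for small $\delta$. So the $r_\delta$ are supported in one ball, and $r_\delta\to r_0$ uniformly by dominated convergence. Also $\int r_\delta=\int r_0$. Hence $f\in\mathcal S_+$ for small $\delta\ne0$.

The images for $f$ are (21) with $v=\varrho$ and the balls $K_t^\delta$. All these balls are therefore balanced. The point of contact with a tangent plane is the unique minimizer on that plane of the continuous function $s\mapsto\inf\{t:s\in K_t^\delta\}$. For planes through the origin, both the minimizer and, by continuity, the centroid are $0$.

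Finally, if $\Phi$ has orthonormal rows and $\Phi e_1=0$, then

$$c(\Phi,y)=\Phi^\top y+\delta\,\psi(\|y\|)\,e_1.$$

This map is not affine, so $f$ is not elliptical by (3). ∎
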